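# When edges and features disagree: Sharp thresholds for graph matching matched filters with two planted copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matched filter of Li, Johnson, Sussman, Priebe and Lyzinski locates a template of order $m$ in a background of order $n$ by maximizing a weighted sum of an edge score and a node similarity score. They ask for the thresholds between edge-dominated, feature-dominated and mixed recovery when the two scores disagree. We find these thresholds for the global maximizer in their model, with two conditionally independent copies, fixed edge density, fixed similarity distributions and $\log n\ll m\ll n$. We give a variational formula for the composition of the maximizer, and conditions for exact recovery that are necessary and sufficient apart from boundary cases. We then determine how far their guarantee for down-weighting extends. It requires the two edge correlations to differ by $o(1)$. For disjoint copies with correlations much larger than $\sqrt{\log n/m}$, their ratio can be anything below $1+\mu+\mu^2$, where $\mu$ is the mean similarity on the weaker copy. No larger constant holds for all similarity distributions. We also find the corresponding constant for overlapping copies.

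**Index Terms:** graph matching, subgraph detection, random graphs, phase transitions.

## I. Introduction

Let $A$ be the adjacency matrix of a template graph on $[m]$, let $B$ be that of a background graph on $[n]$, and let $S\in[0,1]^{m\times n}$ hold node similarities. The matched filter of [1], which builds on [2], seeks an injection $\sigma:[m]\to[n]$ maximizing
$$
f_\lambda(\sigma)=4\sum_{i\ne j}(A_{ij}-b)(B_{\sigma(i)\sigma(j)}-b)+\lambda\sum_iS_{i\sigma(i)}.\tag{1}
$$
The choice $b=1/2$ is centered padding. After rescaling $\lambda$, the choice $b=0$ is naive padding, and $b$ equal to the edge density is the oracle padding of [2].

To find a second copy of the template, Li et al. apply a *mask*, which multiplies the similarities used by the first copy by $1-\varepsilon$. Their Theorem 2 shows that a weaker copy then becomes optimal. Besides conditions on the mean similarities and the overlap, it takes $\lambda=m^\alpha$ with $\alpha\in[1/2,1)$ and $m^{1-\alpha}\gg\log^4n$. It also requires correlations of constant order that differ by $o(m^{\alpha-1})$. The features therefore only break a near tie between the edge scores. In their conclusion, the authors ask what happens when edges and features conflict, and where the boundaries between edge-dominated, feature-dominated and mixed recovery lie.

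We answer this question for two copies and for the global maximizer of (1).

- Theorem 1 reduces (1) to a deterministic problem in three variables. Theorem 2 adds the conditions for exact recovery.
- Theorem 3 gives the three phases for strong correlations and informative similarities. One inequality decides whether the filter jumps between the copies or passes through hybrids of them.
- Theorem 4 treats correlations of order $\sqrt{\log n/m}$ and similarities that point to a partly wrong matching. Here the combined score can recover a copy that neither score recovers alone.
- Theorem 5 gives the largest ratio of strong correlations that masking is guaranteed to overcome, with a matching counterexample.

For two graphs of equal order, sharp recovery thresholds were found by Wu, Xu and Yu [3]. Thresholds for Gaussian models with node features appear in [4], [5], where a single alignment generates both the edges and the features. Limits for locating a single subgraph are studied in [6], and algorithms that use partly wrong seeds in [7]. To our knowledge, none of these describes the maximizer of (1) when the two sources support different matchings.

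Our main technical task is to compute how much edge score a matching can collect by fitting noise. For two independent graphs of equal order this was done by Du, Gong and Huang [8]. Here some nodes are fixed, and the image of the others must also be chosen. This produces the two-level structure of Derrida's generalized random energy model [9]. We use a truncated second moment in the style of [11], followed by Frieze's concentration argument [12]. The limiting problem resembles a mean-field magnet in a random field, where the order of the transition is known to depend on the field distribution [10].

### A. Multiple Correlated Erdős–Rényi with similarities

Fix $p\in(0,1)$ and $b\in[0,1]$. Throughout, $n\to\infty$, $\log n\ll m\ll n$, and $\log m/\log n\to\beta\in[0,1]$.

Two injections $\sigma_1,\sigma_2:[m]\to[n]$ agree on a *core* $K$ and map its complement to disjoint sets. We assume $|K|/m\to\kappa\in[0,1)$, with $K=\emptyset$ if $\kappa=0$.

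**Definition 1.** Let $r_0,r_1,r_2\in[0,1]$, which may depend on $n$. Let $F_0,F_1,F_2,F_*$ be fixed distributions on $[0,1]$.

i. The entries $A_{ij}$, $i<j$, are independent Bernoulli$(p)$.

ii. Given $A$, the edges of $B$ are independent. For $c=1,2$, the entry $B_{\sigma_c(i)\sigma_c(j)}$ has conditional mean $p+r(A_{ij}-p)$, where $r=r_0$ if $i,j\in K$ and $r=r_c$ otherwise. All other edges are Bernoulli$(p)$.

iii. The entries of $S$ are independent of each other and of $(A,B)$. A *planted entry* $S_{i\sigma_c(i)}$ has law $F_0$ if $i\in K$ and law $F_c$ otherwise. All other entries have law $F_*$.

This is the model of [1, Sec. II-A] with conditionally independent copies and fixed laws. The triple $(r_1,r_2,r_3)$ there is our $(r_1,r_0,r_2)$. We impose no order on the means. Masking $\sigma_1$ only rescales $F_0$ and $F_1$, so the masked problem is included.

### B. Notations

Put
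$$v=p(1-p),\qquad \bar A=\frac{A-p}{\sqrt v},\qquad \bar B=\frac{B-p}{\sqrt v},\qquad \chi=\frac{p-b}{\sqrt v},$$
with the diagonals of $\bar A$ and $\bar B$ set to zero.

Let $s^*$ be the largest point of the support of $F_*$. Let $W_0,W_1,W_2$ be independent with $W_c+s^*\sim F_c$. The extreme points of the support of $W_c$ are $\underline W_c$ and $\overline W_c$.

The *profile* of $\sigma$ is $(u,x,y)$, where $um$ core nodes are placed correctly, $xm$ other nodes follow $\sigma_1$, and $ym$ other nodes follow $\sigma_2$. The remaining fraction $z=1-u-x-y$ is *free*. The two copies have limiting profiles $\mathbf e_1=(\kappa,1-\kappa,0)$ and $\mathbf e_2=(\kappa,0,1-\kappa)$.

"W.h.p." means with probability tending to one. A copy is *exactly recovered* if w.h.p. it is the only maximizer of (1). It is *almost recovered* if w.h.p. every maximizer agrees with it on $m-o(m)$ nodes.

## II. Edge, feature and mixed recovery

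### A. The limiting objective

Choose a scale $\rho=\rho_n\in(0,1]$ for which the following limits exist and are finite:
$$
\frac{r_c}{\rho}\to a_c,\qquad \ell_n:=\frac{\lambda}{8v\rho m}\to\ell,\qquad \frac1\rho\sqrt{\frac{\log n}{m}}\to\nu .
$$
Constant correlations correspond to $\rho=1$ and $\nu=0$. Up to a term independent of $\sigma$, the function $f_\lambda/(8v\rho m^2)$ equals
$$
\Phi(\sigma)=\frac{H(\sigma)}{\rho m^2}+\frac{\ell_n}{m}\sum_i(S_{i\sigma(i)}-s^*),\qquad
H(\sigma)=\sum_{i<j}(\bar A_{ij}+\chi)\bar B_{\sigma(i)\sigma(j)} .
$$

On $\mathcal D=\{(u,x,y):0\le u\le\kappa,\ x,y\ge0,\ x+y\le1-\kappa\}$ define
$$
\mathcal E=Q+\ell L+\nu\psi\,g(z).\tag{2}
$$
The first term is the planted edge signal,
$$Q=a_0u^2/2+a_1x(u+x/2)+a_2y(u+y/2).$$
The second is the best similarity available at the given profile,
$$L=\sup\big\{\kappa\,\mathbb E[W_0\phi_0]+(1-\kappa)\,\mathbb E[W_1\phi_1+W_2\phi_2]\big\}.$$
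Here the $\phi_c$ range over $[0,1]$-valued functions of $(W_0,W_1,W_2)$ with $\phi_1+\phi_2\le1$, $\kappa\mathbb E\phi_0=u$, $(1-\kappa)\mathbb E\phi_1=x$ and $(1-\kappa)\mathbb E\phi_2=y$. The third is the gain from fitting noise, with
$$g(z)=z\sqrt{2-z},\qquad \psi=\max_{\beta\le\tau\le1}\big(\sqrt\tau+|\chi|\sqrt{1-\tau}\big).$$

All proofs are in the Appendix.

**Theorem 1.** *In probability, $\max_\sigma\Phi(\sigma)\to\max_{\mathcal D}\mathcal E$. W.h.p. the profile of every maximizer of (1) is within $o(1)$ of the set of maximizers of $\mathcal E$.*

Exact recovery also depends on the worst individual node. Put $\nu'=\nu\sqrt{1+\chi^2}$. For $\{c,c'\}=\{1,2\}$, the *margins* of $\sigma_c$ are
$$
\begin{aligned}
&a_c+\ell\,\underline W_c-\nu'(\sqrt2+\sqrt{2\beta}),\\
&a_c-\kappa a_{c'}+\ell(\underline W_c-\overline W_{c'})-2\nu'\sqrt\beta,\\
&\kappa a_0+(1-\kappa)a_c+\ell\,\underline W_0-\nu'(\sqrt2+\sqrt{2\beta}).
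\end{aligned}\tag{3}
$$
The third is omitted if $\kappa=0$.

**Theorem 2.**

i. *If all margins of $\sigma_c$ are positive, there is $\eta>0$ such that w.h.p. $\sigma_c$ strictly beats every other injection that differs from it on at most $\eta m$ nodes.*

ii. *If some margin is negative, w.h.p. moving one node improves $\sigma_c$.*

*Hence $\sigma_c$ is exactly recovered if $\mathbf e_c$ is the only maximizer of $\mathcal E$ and all margins are positive. W.h.p. it is not a maximizer of (1) if $\mathbf e_c$ does not maximize $\mathcal E$ or some margin is negative.*

**Remark 1.** The regime of [1, Theorem 2] is the boundary case $\rho=1$, $\ell=0$, $a_0=a_1=a_2>0$. There $\mathcal E=a_1[(1-z)^2-2xy]/2$ is maximized only at $\mathbf e_1$ and $\mathbf e_2$, and all margins are positive. So w.h.p. the output is one of the two copies. With $k=|K|$, the difference $f_\lambda(\sigma_2)-f_\lambda(\sigma_1)$ has mean
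$$(m-k)\big[\lambda\,\mathbb E(W_2-W_1)-4v(m+k-1)(r_1-r_2)\big]$$
and variance $O(m^2+\lambda^2m)$. If $\mathbb E(W_2-W_1)>0$, Chebyshev's inequality locates the switch within a factor $1+o(1)$ throughout $1\ll\lambda\ll m$.

### B. Strong correlation

Suppose that the edges favor copy 1 and the similarities favor copy 2 on average. Define
$$
c_{\rm sw}=\tfrac12(1+\kappa)(a_1-a_2),\qquad c_{\rm mix}=\tfrac12(1-\kappa)(a_1+a_2).
$$
These are the edge costs of switching copies and of mixing them.

Let $D=W_2-W_1$ and $\bar D=\mathbb ED$. Let $D^+(t)$ be the mean of the top $t$-fraction of the law of $D$, and $D^-(t)$ the mean of the rest. Extend both continuously to $[0,1]$, and set
$$
\begin{aligned}
\mathsf s_1(\ell)&=\min_{0\le t\le1}\big[c_{\rm sw}+(1-t)c_{\rm mix}-\ell D^+(t)\big],\\
\mathsf s_2(\ell)&=\min_{0\le t\le1}\big[\ell D^-(t)-c_{\rm sw}+t\,c_{\rm mix}\big],\\
\Gamma&=\max_{0\le t\le1}\big[D^+(t)-D^-(t)\big].
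\end{aligned}
$$

**Theorem 3.** *Let $\nu=0$, $a_1>a_2>0$ and $\bar D>0$. Assume $W_0,W_2\ge0$ almost surely.*

i. *(Edge-dominated.) If $\mathsf s_1(\ell)>0$, then $\sigma_1$ is exactly recovered.*

ii. *(Feature-dominated.) If $\mathsf s_2(\ell)>0$, then $\sigma_2$ is exactly recovered.*

iii. *(Mixed.) If both are negative, then w.h.p. every maximizer has $z=o(1)$ and has $x$ and $y$ bounded away from zero.*

iv. *Put $\ell_0=c_{\rm sw}/\bar D$. If*
$$\frac{\Gamma}{\bar D}<\frac{1-\kappa}{1+\kappa}\cdot\frac{a_1+a_2}{a_1-a_2},\tag{4}$$
*then case i holds for $\ell<\ell_0$, and case ii holds for $\ell_0<\ell<c_{\rm mix}/\Gamma$. If the reverse strict inequality holds, case iii holds for all $\ell$ near $\ell_0$.*

The right side of (4) diverges as the correlations approach each other, which is the regime of [1]. It vanishes as $\kappa\to1$. Thus large overlap forces a mixed phase whenever $D$ is not constant.

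### C. Critical correlation

When $\nu>0$, partial recovery occurs even with noiseless similarities. Let $S_{iw}=1$ if $w=\sigma_2(i)$, and $S_{iw}=0$ otherwise. Let $r_0=r_1=r$ and $r_2=0$. The similarities then name a matching that is correct on the core and has no edge support elsewhere. Take $\rho=\psi\sqrt{\log n/m}$ and let $r/\rho\to a>0$.

Define
$$
y(\ell)=\begin{cases}0,&\ell\le1/2,\\[2pt] \frac19\big(\ell+\sqrt{\ell^2+6}\big)^2-1,&1/2<\ell<\sqrt2,\\[2pt] 1,&\ell\ge\sqrt2,\end{cases}
$$
and $a^*(\ell)=2\ell\,y(\ell)+2g(1-y(\ell))$.

**Theorem 4.** *In this setting:*

i. *Let $\kappa=0$. If $a>a^*(\ell)$, then $\sigma_1$ is almost recovered. If $a<a^*(\ell)$, then w.h.p. every maximizer has $x=o(1)$ and $y=y(\ell)+o(1)$.*

ii. *Let $\kappa\in[0,1)$. If $a>2/\sqrt{1+\kappa}$, then $\sigma_1$ is almost recovered at $\ell=(1+3\kappa)/(2\sqrt{1+\kappa})$. If $a<2/\sqrt{1+\kappa}$, it is almost recovered at no $\ell$. If $a<2$ and $\ell=0$, then w.h.p. every maximizer has $z=1-o(1)$.*

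iii. *Suppose $\sigma_1$ is uniformly random given $K$ and $\sigma_2$. If $a\psi<2/\sqrt{1+\kappa}$, no estimator agrees with $\sigma_1$ on $m-o(m)$ nodes w.h.p., even if it is given $K$.*

For $2/\sqrt{1+\kappa}<a<2$, the edge score alone finds nothing, and the similarities alone are wrong off the core. Their combination nevertheless finds almost all of $\sigma_1$. Oracle padding has $\psi=1$, so the tuned filter then reaches the limit for all estimators.

**Remark 2.** For $\beta<1$, the constant $\psi$ increases strictly with $|p-b|$. Centered padding therefore needs less correlation than naive padding if $p>1/4$, and more if $p<1/4$. A remark in [2] says that the paddings succeed under identical conditions in the homogeneous model. This fails at the level of constants. At the density $p=0.8$ simulated in [1], and for $\beta=0$, naive padding needs $r^2m$ to be $3.2$ times as large as centered padding does.

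## III. Limits of down-weighting

Theorem 2 of [1] uses only the means of the similarities. We now ask for the best guarantee in terms of the mean $\mu$ of $F_2$. A mask of strength $\varepsilon\in[0,1]$ multiplies every $S_{i\sigma_1(i)}$ by $1-\varepsilon$. Put $\bar\mu=(1-\kappa)\mu$ and
$$
R^*(\kappa,\mu)=1+\min\left\{\frac{\mu(1+\bar\mu)}{1+\kappa},\ \frac{2\bar\mu}{1+\kappa-\bar\mu}\right\}.
$$

**Theorem 5.** *Let $\nu=0$, $a_1>a_2>0$, $a_0\ge a_2$ and $\mu\in(0,1)$.*

i. *If $a_1/a_2<R^*(\kappa,\mu)$, then the interval $\big(c_{\rm sw}/\mu,\ a_2(1+\bar\mu)/2\big)$ is nonempty. For $\varepsilon=1$ and any $\ell$ in it, $\sigma_2$ is exactly recovered, whatever the similarity laws.*

ii. *Let $a_1/a_2>R^*(\kappa,\mu)$. Take $F_2=\mathrm{Bernoulli}(\mu)$, $s^*=1$, $a_0=a_2$, and $F_0$ a point mass at $0$. Then w.h.p. there is no $\lambda\ge0$ and $\varepsilon\in[0,1]$ for which $\sigma_2$ maximizes the masked objective.*

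iii. *The conclusion of ii also holds whenever $s^*=1$, the support of $F_2$ contains $0$, and*
$$a_1/a_2>\min\{1/\kappa,\ 1+2\mu/(1+\kappa)\}.$$

For disjoint copies, $R^*=1+\mu+\mu^2$, and the conditions on $a_0$ and $F_0$ in part ii are vacuous. As the overlap grows, $R^*\to1$. Part iii covers the Beta similarities used in [1]. With these, no tuning exactly recovers a copy whose correlation is at most one third of the first copy's, even if the tuning depends on the data.

## IV. Conclusion and discussion

Three quantities govern the matched filter: the planted edge signal, the similarities measured against the largest noise value, and the gain from fitting noise. Formula (2) and the margins (3) determine its output up to boundary cases. In particular, the vanishing correlation gap in [1] can be replaced by an explicit constant ratio, and in the worst case by nothing larger.

Our results concern the global maximizer. They do not show that the Frank–Wolfe iteration finds it. We have also not treated sparse graphs, templates of order $\Theta(\log n)$, or similarity laws that change with $n$. In the last case, a large noise similarity can be rare enough to compete with fitting edges, and the last two terms of (2) need no longer separate.

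## V. Appendix

The letter $C$ denotes constants independent of $n$. We use four standard inequalities. For T3 see [14, Lemma 8.1], and for the others see [13].

- **T1 (McDiarmid).** Suppose a function of $N$ independent variables changes by at most $M$ when one variable changes. It is within $M\sqrt{Nt}$ of its mean except with probability at most $2e^{-2t}$.
- **T2 (Bernstein).** A sum of independent centered variables bounded by $M$, with total variance $V$, exceeds $\sqrt{2Vt}+Mt$ with probability at most $e^{-t}$.
- **T3 (Kolmogorov).** For fixed $M$ and $1\ll t\ll\sqrt V$, such a sum exceeds $t\sqrt V$ with probability at least $e^{-(1+o(1))t^2/2}$.
- **T4 (Talagrand).** A convex $M$-Lipschitz function of independent, uniformly bounded variables deviates from its median by $t$ or more with probability at most $4e^{-t^2/(CM^2)}$.

### A. Proof of Theorem 1

We first separate the planted signal from the noise. We then bound the noise from above and below for each set of planted entries. Finally we optimize over those sets.

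The *pattern* of $\sigma$ is the set of planted entries it uses. There are at most $3^m$ patterns. Let $Z$ be the set of free nodes, and let $E_Z$ be the set of template pairs meeting $Z$. Then
$$|E_Z|=m^2z(2-z)/2+O(m).$$
For a background pair $e'$ put $\xi_{e'}=\bar B_{e'}-\mathbb E[\bar B_{e'}\mid A]$. Define
$$
N(\sigma)=\sum_{e\in E_Z}(\bar A_e+\chi)\xi_{\sigma e},\qquad U=m^{3/2}\sqrt{\log n}=(\nu+o(1))\rho m^2 .
$$

**Proposition 1.** *W.h.p., uniformly in $\sigma$, we have $H(\sigma)=\rho m^2(Q+o(1))+N(\sigma)$ and $|N(\sigma)|\le CU$.*

*Proof.* If $e'=\sigma_ce$, then $\mathbb E[\bar B_{e'}\mid A]=r\bar A_e$ for the appropriate correlation $r=O(\rho)$. Otherwise this conditional mean is zero. So each entry of $A$ occurs in at most three terms of $\mathbb E[H(\sigma)\mid A]$, each of size $O(\rho)$. By T1 and a union bound over at most $n^m$ injections, this conditional mean is within $C\rho U=o(\rho m^2)$ of $\mathbb EH(\sigma)$.

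A pair $e$ contributes to $\mathbb EH(\sigma)$ only if $\sigma e=\sigma_ce$ for some $c$, and it then contributes its correlation. Apart from at most $m$ transposed pairs, this means that both endpoints follow $\sigma_c$. Hence $\mathbb EH(\sigma)=\rho m^2(Q+o(1))$.

Given $A$, the $\xi_{e'}$ are independent, centered and bounded. The noise on pairs outside $E_Z$ depends only on the pattern, so T1 makes it $O(m^{3/2})=o(\rho m^2)$ for all patterns. Another union bound over injections gives $|N|\le CU$. ∎

**Lemma 1.** *W.h.p., for every $T\subseteq[m]$ and every permutation $\pi$ of $[m]$, the sums $\sum_{e\subseteq T}\bar A_{\pi e}$ and $\sum_{e\subseteq T}\bar A_e\bar A_{\pi e}$ are within $o(m^2)$ of their means.*

*Proof.* Each variable occurs in at most two terms. Apply T1 with a union bound over $2^mm!$ choices. The deviations are $O(m^{3/2}\sqrt{\log m})$. ∎

The maximum defining $\psi$ is attained at $\tau=\max\{\beta,(1+\chi^2)^{-1}\}$. Fix this $\tau$. Choose $s\in\{\pm1\}$ with $s\chi=|\chi|$, and put
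$$\theta_e=s\sqrt{1-\tau}+\sqrt\tau\,\bar A_e .$$

**Proposition 2.** *If $\nu>0$, then w.h.p. $N(\sigma)\le U(\psi g(z)+o(1))$, uniformly in $\sigma$.*

*Proof.* Here $\rho\to0$, so every $\xi_{e'}$ has conditional variance $1+o(1)$. Condition on an $A$ satisfying Lemma 1, and set
$$N_1=\sum_{e\in E_Z}\theta_e\xi_{\sigma e},\qquad N_0=s\sum_{e\in E_Z}\xi_{\sigma e}.$$
Both sums have variance $|E_Z|+o(m^2)$.

A pattern has at most $n^{zm}$ completions. Apply T2 with $t=zm\log n+2m$, noting that $t=o(U)$. W.h.p. this gives $N_1\le U(g(z)+o(1))$ for all $\sigma$.

Given the pattern, $N_0$ depends only on the set $\sigma(Z)$. There are at most $\binom n{zm}\le e^m(n/m)^{zm}$ such sets. In the same way, $N_0\le U(\sqrt{1-\beta}\,g(z)+o(1))$.

Finally,
$$N=\tau^{-1/2}N_1+\Big(|\chi|-\sqrt{(1-\tau)/\tau}\Big)N_0 .$$
The second coefficient is nonnegative, and it is zero unless $\tau=\beta$. Substituting the two bounds gives the constant $\sqrt\tau+|\chi|\sqrt{1-\tau}=\psi$. ∎

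Fix $\delta>0$. Call a background node $w$ *good* for $i$ if it lies outside both copies and $S_{iw}\ge s^*-\delta$. Let $q=F_*([s^*-\delta,1])>0$. By T1, w.h.p. every $i$ has at least $qn/2$ good nodes. Since $m\ll n$, every pattern then has a *good completion*, which sends each free node to a good node.

**Proposition 3.** *If $\nu>0$, then w.h.p. every pattern has a good completion with $N(\sigma)\ge U(\psi g(z)-3\delta)$.*

*Proof.* Condition on $A$ and $S$ with the properties above, and fix a pattern. For a good completion $\sigma$ and $e\in E_Z$, the pair $\sigma e$ is not planted. The variables $\xi_{\sigma e}=\bar B_{\sigma e}$ are therefore independent, with mean zero and variance one. All error terms below are uniform in the pattern.

*A random completion.* Assign the nodes of $Z$ in order, each to a uniformly chosen unused good node. Each step has at least $qn/3$ options.

Say that $\sigma'$ has *type* $(I,J)$ relative to $\sigma$ if
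$$I=\{i\in Z:\sigma'(i)=\sigma(i)\},\qquad J=\{i\in Z:\sigma(i)\in\sigma'(Z)\}.$$
Thus $I\subseteq J$. By choosing the preimages of $\sigma(J\setminus I)$, we see that a random $\sigma'$ has this type with probability at most
$$
m^{|J|-|I|}\Big(\frac3{qn}\Big)^{|J|}=n^{-\beta|I|-(1-\beta)|J|+o(m)}.\tag{5}
$$

*A tilted measure.* Put $\gamma^2=4\log n/((2-z)m)$, so that $\gamma\to0$. Define a vector $h=h^\sigma$ on background pairs by $h_{\sigma e}=\gamma\theta_e$ for $e\in E_Z$, with all other entries zero. Then
$$Y_\sigma=\prod_{e'}(1+h_{e'}\bar B_{e'})$$
is the density of a product measure $\mathbb P_\sigma$ under which $\bar B_{\sigma e}$ has mean $\gamma\theta_e$ for $e\in E_Z$.

For $I\subseteq Z$, let $E(I)$ consist of the pairs in $E_Z$ that avoid $Z\setminus I$. Since $|E(I)|\le|I|\,m(2-z)/2$,
$$\gamma^2|E(I)|/2\le|I|\log n.\tag{6}$$

For $I\subseteq J\subseteq Z$, define a vector $d=d^{\sigma,I,J}$ by
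$$
d_{\sigma e}=\begin{cases}\gamma\theta_e,&e\in E(I),\\ \gamma s\sqrt{1-\tau},&e\in E(J)\setminus E(I),\end{cases}
$$
with all other entries zero. Let $\mathcal G_\sigma$ be the event that $N(\sigma)\ge U(\psi g(z)-\delta)$ and that
$$\langle d,\bar B\rangle\le\langle d,h\rangle+m(\log n)^{3/4}\quad\text{for all }I\subseteq J\subseteq Z .$$

By Lemma 1, the mean of $N(\sigma)$ under $\mathbb P_\sigma$ is
$$\gamma\big(\psi|E_Z|+o(m^2)\big)=U(\psi g(z)+o(1)).$$
Its variance is $O(m^2)$. By T1, the at most $3^m$ inner products are w.h.p. within $C\gamma m^{3/2}=O(m\sqrt{\log n})$ of their means. Hence $\mathbb P_\sigma(\mathcal G_\sigma)\ge1/2$ for large $n$.

*The second moment.* Let $\sigma'$ have type $(I,J)$, and write $h'=h^{\sigma'}$. Both $h$ and $h'$ can be nonzero only on $\sigma(E(J))$. There $h'_{\sigma e}=\gamma\theta_{\pi e}$, where $\pi$ is any permutation extending $\sigma'^{-1}\sigma$.

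Within $E(J)$, this permutation fixes the pairs in $E(I)$ and at most $m$ others. Over the randomness of $A$, the product $\theta_e\theta_{\pi e}$ has mean $1$ for a fixed pair and mean $1-\tau$ for any other pair. Each $E(I)$ and $E(J)$ is a difference of two sets of the form covered by Lemma 1. It follows that all four of $\langle h,h'\rangle$, $\langle h,d\rangle$, $\langle h',d\rangle$ and $\|d\|^2$ equal $\Xi+o(m\log n)$, where
$$\Xi=\gamma^2\big(\tau|E(I)|+(1-\tau)|E(J)|\big).$$

For a single background pair, Taylor expansion gives
$$
\mathbb E\big[(1+h\bar B)(1+h'\bar B)e^{-d\bar B}\big]=\exp\big(hh'-hd-h'd+d^2/2+O(\gamma^3)\big).
$$
At most $m^2$ pairs contribute, and $m^2\gamma^3=o(m\log n)$. Using the truncation in $\mathcal G_\sigma$,
$$
\mathbb E[Y_\sigma Y_{\sigma'}1_{\mathcal G_\sigma}]
\le e^{\langle d,h\rangle+o(m\log n)}\,\mathbb E\big[Y_\sigma Y_{\sigma'}e^{-\langle d,\bar B\rangle}\big]
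=e^{\Xi/2+o(m\log n)}.
$$
By (6), together with $\tau\ge\beta$ and $|I|\le|J|$,
$$\Xi/2\le\big(\beta|I|+(1-\beta)|J|\big)\log n .$$
This cancels the exponent in (5).

Let $Y$ be the average of $Y_\sigma1_{\mathcal G_\sigma}$ over the random completion. Then $\mathbb EY\ge1/2$, and summing over types gives $\mathbb EY^2\le n^{o(m)}$. By Cauchy–Schwarz, $\mathbb P(Y>0)\ge n^{-o(m)}$.

*Concentration.* Let $N^*$ be the maximum of $N$ over good completions. We have shown that $N^*\ge U(\psi g(z)-\delta)$ with probability at least $n^{-o(m)}$.

As a maximum of linear forms of norm at most $Cm$, the function $N^*$ is convex and $Cm$-Lipschitz. By T4, it deviates from its median by $\delta U$ with probability at most $4n^{-\delta^2m/C}$. Its median is therefore at least $U(\psi g(z)-2\delta)$. A second use of T4, with a union bound over the $3^m$ patterns, finishes the proof. ∎

*Completion of the proof.* A free node has similarity at most $s^*$, and at least $s^*-\delta$ in a good completion. Since $\delta$ is arbitrary, Propositions 1–3 show that w.h.p., uniformly over patterns $\mathcal P$,
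$$
\max_{\sigma\text{ with pattern }\mathcal P}\Phi(\sigma)=Q+\nu\psi g(z)+\frac\ell m\sum_{(i,w)\in\mathcal P}(S_{iw}-s^*)+o(1).
$$
If $\nu=0$, only Proposition 1 and the existence of good completions are needed.

Round the planted similarities to multiples of $\delta$. The core rows and the other rows then fall into finitely many classes, whose frequencies converge. The proportions of each class that a pattern assigns to the copies define functions $\phi_c$. These have the same profile up to $o(1)$ and the same similarity score up to $\delta+o(1)$. Conversely, averaging any admissible $\phi_c$ over the classes and rounding produces a pattern with the same accuracy.

The function $L$ is continuous, because reassigning mass $\eta$ changes the score by at most $2\eta$. So $\mathcal E$ is continuous on the compact set $\mathcal D$. Letting $\delta\to0$ proves both assertions. ∎

### B. Proof of Theorem 2

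Put
$$
X_{iw}=\sum_{j\ne i}(\bar A_{ij}+\chi)\bar B_{w\sigma_c(j)},\qquad
\Delta_{iw}=\frac{X_{iw}-X_{i\sigma_c(i)}}{\rho m}+\ell_n(S_{iw}-S_{i\sigma_c(i)}).
$$
Moving $i$ to an unused node $w$ changes $\Phi$ by $\Delta_{iw}/m$.

As in Proposition 1, T1 shows that $\mathbb E[X_{iw}\mid A]$ is within $C\rho\sqrt{m\log n}$ of its mean for all $(i,w)$. Thus w.h.p., uniformly,
$$
\frac{\mathbb E[X_{iw}\mid A]}{\rho m}=o(1)+
\begin{cases}
a_c,&i\notin K,\ w=\sigma_c(i),\\
\kappa a_0+(1-\kappa)a_c,&i\in K,\ w=\sigma_c(i),\\
\kappa a_{c'},&i\notin K,\ w=\sigma_{c'}(i),\\
0,&\text{otherwise.}
\end{cases}\tag{7}
$$
Write
$$\zeta_{iw}=\frac{X_{iw}-\mathbb E[X_{iw}\mid A]}{\sqrt{(1+\chi^2)m\log n}},\qquad \zeta_i=\zeta_{i\sigma_c(i)}.$$
The fluctuation of $X_{iw}/(\rho m)$ is $(\nu'+o(1))\zeta_{iw}$. By T1, w.h.p. all $\zeta_{iw}$ are $O(1)$, so they can be ignored when $\nu=0$.

Suppose $\nu>0$. W.h.p. every row satisfies $\sum_{j\ne i}(\bar A_{ij}+\chi)^2=(1+\chi^2+o(1))m$. Given such an $A$, each $\zeta_{iw}$ has variance $(1+o(1))/\log n$. For $w\ne\sigma_c(i)$, the variables $\zeta_{iw}$ and $\zeta_i$ use disjoint background pairs.

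*Part i.* For $\nu>0$, apply T2 with union bounds over $m$ rows or $mn$ entries. This gives
$$
-\zeta_i\le\sqrt{2\beta}+o(1),\qquad
\zeta_{i\sigma_{c'}(i)}-\zeta_i\le2\sqrt\beta+o(1),
$$
$$
\zeta_{iw}-\sqrt\beta\,\zeta_i\le\sqrt2(1+\beta)+o(1)\qquad(w\ne\sigma_c(i)).
$$
Adding $1-\sqrt\beta$ times the first bound to the third gives $\zeta_{iw}-\zeta_i\le\sqrt2+\sqrt{2\beta}+o(1)$. Let $\mathsf m>0$ be the smallest margin. By (7), for any $\nu\ge0$ we obtain $\Delta_{iw}\le-\mathsf m+o(1)$ for all $w\ne\sigma_c(i)$.

If $\sigma$ differs from $\sigma_c$ exactly on a set $T$ of size $t$, then
$$
\Phi(\sigma)-\Phi(\sigma_c)=\frac1m\sum_{i\in T}\Delta_{i\sigma(i)}+\frac{R(\sigma)}{\rho m^2},
$$
where
$$
R(\sigma)=\sum_{\{i,j\}\subseteq T}(\bar A_{ij}+\chi)\big(\bar B_{\sigma(i)\sigma(j)}-\bar B_{\sigma(i)\sigma_c(j)}-\bar B_{\sigma_c(i)\sigma(j)}+\bar B_{\sigma_c(i)\sigma_c(j)}\big).
$$
Generate each edge of $B$ from its own uniform variable and at most one entry of $A$. Then $R(\sigma)$ depends on $O(t^2)$ independent variables, each occurring in boundedly many terms. Its mean is $O(\rho t^2)$.

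There are at most $(mn)^t$ choices of $\sigma$ for each $t$. By T1, w.h.p. for all of them with $t\le\eta m$,
$$|R(\sigma)|\le C\rho t^2+Ct\sqrt{t\log n}\le C\sqrt\eta\,\rho mt .$$
Choosing $\eta$ with $C\sqrt\eta<\mathsf m/2$ proves part i.

*Part ii.* Suppose the first margin is negative, and fix a small $\delta>0$. Using $S$ alone, choose a set $T$ of $\lfloor m/\log m\rfloor$ rows outside the core with $S_{i\sigma_c(i)}-s^*\le\underline W_c+\delta$. This is possible w.h.p. If $\nu=0$, (7) shows that moving any of these rows to a good node improves $\sigma_c$.

Let $\nu>0$. We claim that w.h.p. some $i\in T$ has $\zeta_i\le-\sqrt{2\beta}+2\delta$. For $\beta=0$ this follows from Chebyshev's inequality.

For $\beta>0$, the terms with $j\in T$ contribute $o(1)$ to every $\zeta_i$, by T1. The remaining sums are independent over $i\in T$ given $(A,S)$. By T3, each is below $-\sqrt{2\beta}+\delta$ with probability at least $n^{-(\sqrt{2\beta}-\delta)^2/2+o(1)}$. Since $|T|=n^{\beta+o(1)}$, the claim follows.

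The choice of $i$ used no edge with an endpoint outside the two copies. So the variables $\zeta_{iw}$, for the at least $qn/2$ good nodes $w$, remain conditionally independent. By T3, w.h.p. one of them exceeds $\sqrt2-\delta$. For this $w$, the gain $\Delta_{iw}$ is at least the absolute value of the margin, less $C\delta$. It is therefore positive.

For the third margin, use core rows instead. For the second, choose rows whose two planted similarities are within $\delta$ of the relevant extremes. Apply the argument of the claim to $\zeta_i-\zeta_{i\sigma_{c'}(i)}$. Its variance is twice as large, so $\sqrt{2\beta}$ becomes $2\sqrt\beta$. Then move $i$ to $\sigma_{c'}(i)$.

The last assertions of the theorem follow by combining parts i and ii with Theorem 1. ∎

### C. Proof of Theorem 3

Move every free node to its position under $\sigma_2$. This does not decrease $L$, because $W_0,W_2\ge0$. It strictly increases $Q$ if $z>0$. So every maximizer of $\mathcal E$ has the form
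$$\mathbf p_t=\big(\kappa,\ (1-\kappa)(1-t),\ (1-\kappa)t\big),\qquad0\le t\le1 .$$
Direct substitution gives
$$
Q(\mathbf e_1)-Q(\mathbf p_t)=(1-\kappa)\big[t\,c_{\rm sw}+t(1-t)c_{\rm mix}\big].\tag{8}
$$
The best nodes to assign to copy 2 are those with the largest $D$. Hence
$$
\begin{aligned}
\mathcal E(\mathbf e_1)-\mathcal E(\mathbf p_t)&=(1-\kappa)\,t\,\big[c_{\rm sw}+(1-t)c_{\rm mix}-\ell D^+(t)\big],\\
\mathcal E(\mathbf e_2)-\mathcal E(\mathbf p_t)&=(1-\kappa)(1-t)\big[\ell D^-(t)-c_{\rm sw}+t\,c_{\rm mix}\big].
\end{aligned}\tag{9}
$$
Thus $\mathbf e_c$ is the only maximizer if $\mathsf s_c>0$, and is not a maximizer if $\mathsf s_c<0$. Theorem 1 now gives part iii.

For parts i and ii it remains to check the margins. The second margin of $\sigma_1$ is the first bracket in (9) at $t=0$. The second margin of $\sigma_2$ is the second bracket at $t=1$. The first margin of $\sigma_1$ is at least its second, since $\overline W_2\ge0$. All remaining margins are positive because $W_0,W_2\ge0$. So Theorem 2 applies.

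For part iv, write $\Gamma_t=D^+(t)-D^-(t)$. Since $\bar D=tD^+(t)+(1-t)D^-(t)$, the two brackets in (9) equal
$$
(c_{\rm sw}-\ell\bar D)+(1-t)(c_{\rm mix}-\ell\Gamma_t),\qquad
(\ell\bar D-c_{\rm sw})+t(c_{\rm mix}-\ell\Gamma_t).
$$
Inequality (4) says $\ell_0\Gamma<c_{\rm mix}$. In that case the first expression is positive for $\ell<\ell_0$, and the second is positive for $\ell_0<\ell<c_{\rm mix}/\Gamma$. If $\ell_0\Gamma>c_{\rm mix}$, both are negative at $\ell_0$ for some $t\in(0,1)$. They remain negative for nearby $\ell$. ∎

### D. Proof of Theorem 4

Here $\nu\psi=1$, so
$$\mathcal E=a(u+x)^2/2+\ell(u+y)+g(z).$$
The function $g$ is strictly concave, with $g'(1-t)=(1+3t)/(2\sqrt{1+t})$.

Put $\varphi(t)=at^2/2+g(1-t)$. The ratio $g'(1-t)/t$ is strictly decreasing, so $\varphi'$ changes sign at most once, from negative to positive. On any interval, $\varphi$ is therefore maximized only at endpoints.

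*Part i.* A maximizer cannot have both $x>0$ and $y>0$, because $\mathcal E$ is strictly convex when $x+y$ is held fixed. If $y=0$, then $x\in\{0,1\}$. If $x=0$, we maximize the strictly concave function $\ell y+g(1-y)$. Its maximizer is $y(\ell)$, with value $a^*(\ell)/2$. Comparing this with $\mathcal E(\mathbf e_1)=a/2$ and applying Theorem 1 proves part i.

*Part ii.* The difference $\varphi(1)-\varphi(\kappa)$ has the sign of $a-2/\sqrt{1+\kappa}$. It equals $\mathcal E(\mathbf e_1)-\mathcal E(\kappa,0,0)$ for every $\ell$, which proves the negative assertion.

For the positive assertion, take $\ell=g'(1-\kappa)$ and put $t=u+x$.

- If $t\ge\kappa$, then $g'\ge\ell$ on $[0,1-t]$, so $\mathcal E\le\varphi(t)+\ell\kappa$.
- If $t\le\kappa$, concavity of $g$ gives $\mathcal E\le a\kappa^2/2+\ell(1-z)+g(z)\le\varphi(\kappa)+\ell\kappa$.

So $\mathbf e_1$ is the only maximizer when $\varphi(1)>\varphi(\kappa)$. At $\ell=0$ we have $\mathcal E=\varphi(t)$ when $y=0$, and a smaller value when $y>0$. Since $\varphi(0)=1$ and $\varphi(1)=a/2$, the last assertion follows.

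*Part iii.* Fix $K$ and $\sigma_2$, which also fixes $S$. Consider the reference law of $(A,B)$ with correlation $r$ on the core and none elsewhere. The mutual information between $\sigma_1$ and $(A,B)$ is at most the average Kullback–Leibler divergence from this law.

Each template pair not contained in the core contributes $r^2/2+O(r^3)$. The information is therefore at most $(1-\kappa^2+o(1))r^2m^2/4$.

The entropy of $\sigma_1$ is $(1-\kappa+o(1))m\log n$. Only $n^{o(m)}$ injections lie within distance $o(m)$ of a given estimate. By Fano's inequality, a successful estimator requires
$$(1-\kappa^2)a^2\psi^2/4\ge1-\kappa .$$
This is the inequality $a\psi\ge2/\sqrt{1+\kappa}$. ∎

### E. Proof of Theorem 5

The condition $a_1/a_2<R^*$ is equivalent to the pair of inequalities
$$
c_{\rm sw}<\mu a_2(1+\bar\mu)/2,\qquad c_{\rm sw}<\mu\,c_{\rm mix}.\tag{10}
$$

*Part i.* The first inequality makes the stated interval nonempty. With $\varepsilon=1$, all entries of $\sigma_1$ have similarity zero. The average similarity at profile $(u,x,y)$ is thus at most $z+\min(y,\bar\mu)$, and it equals $\bar\mu$ at $\mathbf e_2$. Since $a_0\ge a_2$ and $u\le\kappa$,
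$$
\mathcal E-\mathcal E(\mathbf e_2)\le\Psi:=\frac{a_2}2\big((u+y)^2-1\big)+a_1x\Big(u+\frac x2\Big)+\ell\big(z+\min(y,\bar\mu)-\bar\mu\big).
$$
The function $\Psi$ is convex in $u$. For fixed $u$, it is convex in $(x,y)$ on either side of the line $y=\bar\mu$. It therefore suffices to show $\Psi<0$ at each corner other than $\mathbf e_2$. The corners have $u\in\{0,\kappa\}$, and either $x=0$, or $x+y=1-\kappa$ with $y\in\{0,\bar\mu\}$.

If $x=0$, put $t=\max(u+y,\bar\mu)$. Away from $\mathbf e_2$ we have $t<1$, and
$$\Psi\le(1-t)\big(\ell-a_2(1+t)/2\big)<0 .$$

If $x+y=1-\kappa$, raising $u$ from $0$ to $\kappa$ increases $\Psi$ by at least $\kappa(a_2(1-\kappa/2)-\ell)\ge0$. So we may take $u=\kappa$. By (8), the values of $\Psi$ at $y=0$ and $y=\bar\mu$ are
$$(1-\kappa)(c_{\rm sw}-\ell\mu)\qquad\text{and}\qquad(1-\kappa)(1-\mu)(c_{\rm sw}-\mu c_{\rm mix}).$$
Both are negative.

The first and third margins are at least $a_2-\ell>0$. The second is at least $a_2-\kappa a_1=c_{\rm mix}-c_{\rm sw}>0$. Theorem 2 gives exact recovery.

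*Part ii.* We use Proposition 1, the existence of good completions, and the law of large numbers for the entries of $\sigma_2$. These hold on an event that involves neither $\lambda$ nor $\varepsilon$. Suppose that on this event $\sigma_2$ is optimal for some $(\lambda,\varepsilon)$.

Masked entries are nonnegative, so comparison with $\sigma_1$ gives
$$\ell_n(\mu+o(1))\ge c_{\rm sw}-o(1).\tag{11}$$
Next, send every node whose similarity under $\sigma_2$ is zero to a good node. This comparison gives
$$\ell_n(1-\delta)\le a_2(1+\bar\mu)/2+o(1).$$
Finally, start again from $\sigma_2$ and send the zero-similarity nodes outside the core to their positions under $\sigma_1$. This loses no similarity, so (8) gives $c_{\rm sw}\le\mu c_{\rm mix}+o(1)$.

If $a_1/a_2>R^*$, one inequality in (10) is strictly reversed. For small $\delta$ and large $n$, this contradicts the three comparisons.

*Part iii.* Inequality (11) still holds. W.h.p. some $i\notin K$ has $S_{i\sigma_2(i)}\le\delta$. By (7), moving $i$ to a good node, or to $\sigma_1(i)$, improves $\sigma_2$ unless
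$$\ell_n(1-2\delta)\le a_2+o(1)\qquad\text{and}\qquad\kappa a_1-a_2\le\ell_n\delta+o(1).$$
These estimates also hold for all $(\lambda,\varepsilon)$ at once. As $\delta$ is arbitrary, optimality of $\sigma_2$ requires $c_{\rm sw}\le\mu a_2$ and $\kappa a_1\le a_2$. The hypothesis of part iii violates one of these. ∎
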